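# Invariant Attention Can Split a Tight Cluster: The Worst-Case Expansion Is Exponential in the Inverse Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant attention replaces each image by a kernel-weighted mean of all the images, computed modulo rigid motions. It was shown to contract a cluster under a hypothesis on the reach of certain transformation manifolds. We determine how badly this conclusion can fail without that hypothesis. For arbitrarily many images of norm at most one and inverse temperature $\beta$, the diameter of a small cluster can grow by a factor $e^{\Theta(\beta)}$ as $\beta\to\infty$, until it reaches constant size, and by no more. We also find the order of the number of iterations that this takes. The lower bound comes from smooth, nonnegative images whose invariant means are unique. Their diameter follows any prescribed finite sequence that varies slowly enough and has a small sum of squares, after which they split into two tight, separated classes.

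## 1 Introduction

Invariant attention [1] is a mechanism for clustering images up to transformations. Let $G=\mathrm{SE}(2)$ act on $L^2(\mathbb R^2)$ by $gv=v\circ g^{-1}$, and put $d(v,v')=\inf_g\|v-gv'\|$. Given $v_1^{(p)},\dots,v_n^{(p)}$ and $\beta>0$, one update is

$$
W_{ij}=\frac{e^{-\beta d^2(v_i^{(p)},v_j^{(p)})}}{\sum_l e^{-\beta d^2(v_l^{(p)},v_j^{(p)})}},\qquad
v_j^{(p+1)}\in\arg\min_\mu\sum_i W_{ij}\,d^2(\mu,v_i^{(p)}). \tag{1.1}
$$

Write $R_p=\max_{i,j}d(v_i^{(p)},v_j^{(p)})$ for the diameter. Theorems D.1 and E.1 of [1] state that the means are unique and that $R_p$ decreases geometrically, provided that

$$R_0<c\,\rho_{\min},\qquad \beta<c'/R_0^2. \tag{1.2}$$

Here $\rho_{\min}$ is the infimum of the reaches of the orbits of all convex combinations of transformed data. In particular, it is at most the reach of each data orbit.

The first condition is hard to verify. One might hope that dropping it costs only uniqueness and speed, and that a tight cluster at least stays tight. Without the group this is automatic, since averages lie in the convex hull of the data.

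We show that this hope is false. For unit-norm images, the largest $\beta$ that keeps every cluster of small diameter $R$ below a fixed small size is of order $\log(1/R)$, far below the $R^{-2}$ in (1.2). The failure occurs even when all means are unique and $R_0$ is at most $1.5$ times the reach of every data orbit.

**Related Work.** Without the group, (1.1) is Gaussian blurring mean shift, whose collapse was studied by Cheng [2] and Carreira-Perpiñán [3]. For continuous-time self-attention on the sphere, the interaction energy is monotone, and tight, well-separated groups stay tight for a time exponential in $\beta$ [4]. Fréchet-mean consensus with fixed symmetric weights contracts the variance on suitable convex domains of bounded curvature [5].

In orbit spaces, Devilliers et al. [6] showed that a single Fréchet mean can be biased. Mixon, Needham and Willey [7] showed, for finite groups, that the Euclidean average of pairwise aligned data is a Fréchet mean, and that general data cannot be aligned. Our examples exploit this failure of alignment at every iteration. We know of no earlier bound on the growth of the diameter under (1.1).

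The construction borrows two standard devices: voltage assignments on graphs [8], and positive definite functions that decay multiplicatively along paths, as in [9]. The form of Theorem 2.2 is inspired by the prescribed convergence curves of [10].

## 2 Main Results

A *trajectory* is any finite or infinite sequence obeying (1.1). Let $A(\beta,R)$ be the supremum of $R_p$ over all $n$, all $p$, and all trajectories with $\|v_i^{(0)}\|\le1$ and $R_0\le R$.

**Theorem 2.1 (Worst-Case Expansion)** *There is a numerical constant $c>0$ such that, for all $\beta>0$ and $0<R\le1$,*

$$c\min\{1,Re^{c\beta}\}\le A(\beta,R)\le\min\{2,\,8Re^{16\beta}\}. \tag{2.1}$$

*If $5\le L\le c\min\{e^{c\beta},1/R\}$, then the least number of updates in which images of norm at most one can go from diameter $R$ to diameter at least $LR$ is*

$$\Theta\big((\beta R^2)^{-1}+\log L\big). \tag{2.2}$$

The lower bound in (2.1) follows from a more flexible statement.

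**Theorem 2.2 (Prescribed Diameters)** *There is a numerical constant $c_0\in(0,1)$ with the following property. Let $\beta\ge1/c_0$, and let $r_0,\dots,r_P>0$ satisfy*

$$\sum_{p=0}^P r_p^2\le c_0,\qquad 1-c_0\le\frac{r_{p+1}}{r_p}\le1+c_0\min\{1,\beta r_p^2\}\quad(p<P). \tag{2.3}$$

*For every $\varepsilon>0$ and every sufficiently large even $n$, there are $n$ nonnegative images in $C_c^\infty(\mathbb R^2)$, with unit norm, trivial stabilizers and $R_0=r_0$, such that:*

1. *The means in the first $P+1$ updates exist and are unique up to $G$.*
2. *For $p\le P$ we have $|R_p-r_p|\le\varepsilon$, and all pairwise distances are at least $0.99\,r_p$.*
3. *After update $P+1$, the images form two classes of size $n/2$. Each has diameter at most $\varepsilon$, and their distance is at least $0.99\,r_P$.*
4. *If $r_0=\min_p r_p$, then every initial orbit has reach at least $0.7\,r_0$.*

By item 2, the interaction energy $\sum_{i,j}e^{-\beta d^2(v_i,v_j)}$ can also decrease. The matching restrictions are as follows.

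**Theorem 2.3 (Limits on Expansion)** *Every trajectory satisfies:*

1. *$R_{p+1}\le3R_p$.*
2. *$R_p\le4R_0$ whenever $11p\beta R_0^2\le1$.*
3. *If $\|v_i^{(0)}\|\le1$ for all $i$, then $R_p\le\min\{2,8R_0e^{16\beta}\}$ for all $p$.*

The examples use many images with very fine detail. We do not optimize the constants, and we make no lower-bound claim for a fixed $n$ or a fixed resolution.

## A Overview of Theoretical Analysis

**Means as Averages.** For a probability vector $w$ and $m(\mathbf g)=\sum_iw_ig_iv_i$,

$$\sum_iw_i\|\mu-g_iv_i\|^2=\sum_iw_i\|v_i\|^2-\|m(\mathbf g)\|^2+\|\mu-m(\mathbf g)\|^2. \tag{A.1}$$

Whenever nearest points on the orbits exist, the means are therefore exactly the averages $m(\mathbf g)$ of maximal norm. Each $g_iv_i$ is then a nearest point to that mean. This is standard; see [7].

**The Shift Model.** We first work with vectors indexed by $B\times\mathbb Z_k$, where $B$ is finite. The group is generated by the shift $T$ of the second coordinate. Section F transfers this model exactly to images and rigid motions.

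**Chains.** For a graph with arbitrarily oriented edge set $E$, a *chain* is an element $c\in\mathbb Z^E$. Its boundary $\partial c$ is the net inflow at each vertex. For adjacent vertices, $[u\to v]$ is the chain on their edge with boundary $\mathbf 1_v-\mathbf 1_u$. If $\partial c=\mathbf 1_v-\mathbf 1_u$ and $u\ne v$, then the support of $c$ contains a path from $u$ to $v$, because $\partial c$ sums to zero on each component of the support.

**Asymptotics.** In Sections D and E, we fix $\beta,r_0,\dots,r_P$ and let $n\to\infty$. All $o(1)$ terms are uniform in the indices, in the choice of means, and in the modulus $k$.

## B Proof of the Limits on Expansion

**Proof of Theorem 2.3** Write $\mu_j=v_j^{(p+1)}$, and let $\varphi_j$ be its objective in (1.1). Since $\varphi_j(\mu_j)\le\varphi_j(v_j^{(p)})\le R_p^2$, the mean $\mu_j$ is within $R_p$ of some $v_i^{(p)}$. This gives item 1.

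Set

$$F_p(\mu)=\frac1n\sum_id^2(\mu,v_i^{(p)}),\qquad V_p=\inf F_p,\qquad b_p=\beta R_p^2.$$

The unnormalized weights lie in $[e^{-b_p},1]$, so $F_p(\mu_j)\le e^{b_p}V_p$. Using the old images as candidate centers for the new ones gives

$$V_{p+1}\le\frac1n\sum_iF_{p+1}(v_i^{(p)})=\frac1n\sum_jF_p(\mu_j)\le e^{b_p}V_p.$$

By the triangle and Minkowski inequalities, $d(\mu_j,\mu_l)\le F_p(\mu_j)^{1/2}+F_p(\mu_l)^{1/2}$. Since $V_0\le R_0^2$, we obtain

$$R_{p+1}^2\le4e^{b_p}V_p\le4R_0^2\exp\Big(\sum_{q\le p}b_q\Big). \tag{B.1}$$

By induction, $R_p^2\le4eR_0^2$ whenever $4ep\beta R_0^2\le1$. This gives item 2.

For $\lambda>0$, the function $\varphi_j(\lambda\mu_j)$ is a quadratic polynomial in $\lambda$, minimized at $\lambda=1$. Hence

$$\|\mu_j\|^2=\sum_iW_{ij}\|v_i^{(p)}\|^2-\varphi_j(\mu_j)\le\max_i\|v_i^{(p)}\|^2-e^{-b_p}V_p,$$

where we used $W_{ij}\ge e^{-b_p}/n$. Under the hypothesis of item 3, all norms stay at most one. Thus $R_p\le2$ and $\sum_pe^{-b_p}V_p\le1$.

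Suppose that $16\beta R_0^2e^{30\beta}\le1$. We show by induction that $b_p\le1$. If $b_q\le1$ for all $q<p$, the first inequality in (B.1) gives

$$\sum_{q<p}b_q\le1+4e^2\beta\sum_qe^{-b_q}V_q\le1+30\beta.$$

Then $R_p^2\le16R_0^2e^{30\beta}$, which gives both $b_p\le1$ and item 3. In the remaining case, $8R_0e^{16\beta}>2e^\beta/\sqrt\beta\ge2\ge R_p$. ■

## C Proof of the Worst-Case Expansion

**Proof of Theorem 2.1** Theorem 2.3 gives the upper bound in (2.1) and the lower bound in (2.2).

Put $c_1=c_0^2/4$, and suppose that $5\le L\le c_1\min\{e^{c_1\beta},1/R\}$. Then $\beta\ge1/c_0$. Define

$$r_0=R,\qquad r_{p+1}=r_p\big(1+c_0\min\{1,\beta r_p^2\}\big),$$

and let $P$ be the first index with $r_P>LR$. Thus $r_P\le2LR$.

For $p<P$ with $\beta r_p^2\le1$, we have $\beta r_p^2\le(2/c_0)\log(r_{p+1}/r_p)$. The remaining terms form a geometric progression with ratio $1+c_0$. Therefore

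$$\sum_{p\le P}r_p^2\le\frac{2\log(2L)}{c_0\beta}+\frac{8L^2R^2}{c_0}\le c_0.$$

Theorem 2.2 now gives images with $R_0=R$ and $R_P\ge LR$. While $\beta r_p^2\le1$, each step lowers $r_p^{-2}$ by at least $c_0\beta/2$. There are $O(\log L)$ other steps. Hence $P=O((\beta R^2)^{-1}+\log L)$, proving (2.2).

Finally, take $L=c_1\min\{e^{c_1\beta},1/R\}$. If $L\ge5$, then $A(\beta,R)\ge LR$. Otherwise, a unit-norm image $v$ and its multiple $(1-R)v$ give $A(\beta,R)\ge R\ge LR/5$. So (2.1) holds with $c=c_1/5$. ■

## D The Construction

**Parameters.** Fix $\eta=10^{-4}$ and $\theta=10^{-3}$. Starting from $N_0^2=1/3$, let $x_p$ be the smaller root of the first equation below, and define the other quantities in turn:

$$
\begin{aligned}
r_p^2&=2N_p^2\big[1-(1-(1-3\eta)x_p)^2\big],&
\tilde r_p^2&=2N_p^2\big[1-(1-(1-5\eta)x_p)^2\big],\\
t_p&=\tanh\big(\beta(r_p^2-\tilde r_p^2)/2\big),&
\lambda_p&=1-x_p(1-\eta t_p),\qquad N_{p+1}=\lambda_pN_p.
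\end{aligned}\tag{D.1}
$$

**Lemma D.1** *If $c_0$ is small enough, these quantities are well defined, with $0<x_p\le\theta$ and $t_p>0$. For $1\le p\le P$,*

$$|x_{p-1}/x_p-1|\le\eta,\qquad x_p(1-\eta t_p)<x_{p-1}. \tag{D.2}$$

**Proof** As long as $N_p^2\ge1/4$, the root exists and $x_p\le3r_p^2$. Then $N_{p+1}^2\ge\frac13(1-6c_0)\ge\frac14$, so this persists.

Put $m_p=\min\{1,\beta r_p^2\}$. From (D.1), $r_p^2-\tilde r_p^2\ge4\eta N_p^2x_p\ge\eta r_p^2$, and so $t_p\ge\eta m_p/4$. Since $\beta\ge1/c_0$ and $r_p^2\le c_0$, we also have $r_p^2\le c_0m_p$. Moreover $m_{p-1}\le2m_p$. With numerical constants,

$$\frac{x_p}{x_{p-1}}=\frac{r_p^2}{r_{p-1}^2}\,\lambda_{p-1}^{-2}\,\frac{2-(1-3\eta)x_{p-1}}{2-(1-3\eta)x_p}\in[\,1-Cc_0,\ 1+Cc_0m_p\,].$$

Both claims follow once $c_0$ is a small enough multiple of $\eta^2$. ■

**Sign Patterns.** Fix $\pi\in\{\pm1\}^n$ with $\sum_i\pi_i=0$, and put $H^P=\pi\pi^{\mathsf T}$. Choose symmetric $n\times n$ sign matrices $H^0,\dots,H^{P-1}$ so that the following are all $o(n)$:

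- the column sums of every $H^p$;
- the inner products of distinct columns of $H^p$, for $p<P$;
- the inner products of columns of $H^p$ with columns of $H^{p-1}$.

Independent random symmetric sign matrices have these properties with high probability, by Hoeffding's inequality and a union bound.

**The Graph.** Take layers $\mathcal L_p=\{(p,i):1\le i\le n\}$ for $0\le p\le P$, and a last layer $\mathcal L_{P+1}=\{+1,-1\}$. The *successor* of $(p,j)$ is $\sigma(p,j)=(p+1,j)$ if $p<P$, and $\sigma(P,j)=\pi_j$. Each edge $e$ carries a number $\rho_e\in(0,1)$, and we call $1-\rho_e$ its *deficit*. For each $p\le P$ there are two kinds of edges.

- Join $(p,i)$ to $\sigma(p,j)$, for all $i,j$, by one edge of deficit $x_p(1-\eta H^p_{ij})$. This is well defined also for $p=P$.
- For each pair $i\ne l$, add a *midpoint* vertex adjacent only to $(p,i)$ and $(p,l)$. Both edges have deficit $x_p(1-4\eta-\eta H^p_{il})$.

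The graph is connected and bipartite. All deficits are at least $x_*=(1-5\eta)\min_px_p$, which does not depend on $n$.

**The Vectors.** For each edge, choose a unit vector $f_e\in\ell^2(\mathbb Z)$ proportional to $(1,\dots,1,\alpha)$, with $\alpha\in[0,1]$, whose autocorrelation at lag one is $\rho_e$. With $m$ ones this autocorrelation is $(m-1+\alpha)/(m+\alpha^2)$, so such a choice exists by continuity. Since $f_e$ is nonincreasing on its support, its autocorrelation at every nonzero lag is at most $\rho_e$.

For chains $z,c$, put $f(z)=\prod_ef_e(z_e)$ and $K(c)=\sum_zf(z)f(z-c)$. Then

$$0\le K(c)\le\prod_{e\in\operatorname{supp}c}\rho_e, \tag{D.3}$$

with equality on the right if all $|c_e|\le1$.

Choose an integer $M\ge1$ such that $Q=[-M,M]^E$ contains the support of $K$. For every sufficiently large $k$, expansion in base $2nM+1$ gives a homomorphism $s:\mathbb Z^E\to\mathbb Z_k$ that is injective on the chains in $nQ$. For each vertex $u$, define

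$$X_u=\sum_zf(z)\,\mathbf 1_{(\partial z+\mathbf 1_u,\ s(z))}\in\mathbb R^{B\times\mathbb Z_k},$$

where $B$ is the finite set of first coordinates that occur. These are nonnegative unit vectors. Their $\ell^1$ norm is $\Lambda=\|f\|_1$, independently of $k$. Matching coordinates gives

$$
\langle T^aX_u,T^bX_v\rangle=
\begin{cases}
K(c)&\text{if a chain }c\in Q\text{ has }\partial c=\mathbf 1_v-\mathbf 1_u\text{ and }s(c)=b-a,\\
0&\text{if there is no such chain.}
\end{cases}\tag{D.4}
$$

Such a chain is unique, by injectivity of $s$.

## E Proof of the Theorem on Prescribed Diameters

**Proof Sketch** At time $p$, the data are close to multiples of the vectors of $\mathcal L_p$. An optimal alignment attaches almost all of them to one common neighbor, and their mean is nearly a multiple of that neighbor's vector. The weights of the $j$th image follow the $j$th column of $H^p$. They favor its successor and are uncorrelated with the edges to the previous layer. This advantage, of relative size $\eta t_p$, makes the data move forward even when the next layer is more spread out.

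**Proof of Theorem 2.2** Run (1.1) in the shift model from $y_i^{(0)}=N_0X_{(0,i)}$. By Lemma E.3, the first $P+1$ updates are unique up to shifts, and $y_j^{(p+1)}$ is within $o(1)$ of a shift of $N_{p+1}X_{\sigma(p,j)}$.

By Lemma E.1, the distances at time $p\le P$ are $r_p+o(1)$ or $\tilde r_p+o(1)$, and the first value occurs. At time zero there is no error. Since $0.999\,r_p\le\tilde r_p\le r_p$, item 2 follows.

A path between the two vertices of $\mathcal L_{P+1}$ has at least two edges of deficit at least $(1-\eta)x_P$. By (D.1), (D.3) and (D.4), the distance between $N_{P+1}X_{+1}$ and $N_{P+1}X_{-1}$ is at least $\lambda_Pr_P\ge0.999\,r_P$. This gives item 3.

Fix a large $n$. Lemma F.1 turns this trajectory into a trajectory of smooth, nonnegative, compactly supported images. It preserves distances and uniqueness, and the initial images have unit norm. Lemma F.2 gives the trivial stabilizers and item 4. ■

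### E.1 Distances Within a Layer

Fix $p\le P$. Write $x=x_p$ and $u=(1-\theta)x$, and abbreviate the vertex $(p,i)$ to $i$. Call an edge *near* if one of its endpoints is adjacent to $\mathcal L_p$. By (D.2), near edges have deficits in $[(1-\theta)x,(1+\theta)x]$. The *near part* of a chain is its restriction to near edges.

A path between distinct vertices $i,l\in\mathcal L_p$ has at least two edges. Its first two edges and its last edge are near. Thus a chain $c$ with $\partial c=\mathbf 1_l-\mathbf 1_i$ is of one of two types:

- It is *short*: its near part is $[i\to h]+[h\to l]$ for a common neighbor $h$. Then $K(c)\le(1-u)^2$.
- It is *long*: it has at least three near edges in its support. Then $K(c)\le(1-u)^3$.

In the first case the coefficients are forced by the boundary, since every edge at $i$ or $l$ is near.

**Lemma E.1** *For $i\ne l$, the shift distance between $N_pX_i$ and $N_pX_l$ is $r_p$ if $H^p_{il}=-1$, and $\tilde r_p$ if $H^p_{il}=1$.*

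**Proof** The two edges through the midpoint have deficit at most $(1-3\eta)x$. Edges from $\mathcal L_p$ to the adjacent layers have deficit at least $(1-\eta)^2x$, which is larger. Long chains have $K\le(1-u)^3<(1-x)^2$. So the path through the midpoint maximizes (D.4), and (D.1) gives the claim. ■

### E.2 Optimal Alignments

**Lemma E.2 (Selection of the Successor)** *Fix $j$ and put $h_*=\sigma(p,j)$. Let $w$ be a probability vector with*

$$w_i=\frac{1+t_pH^p_{ij}+o(1)}{n}\quad(i\ne j),\qquad w_j=O(1/n). \tag{E.1}$$

*Then $\sum_iw_i\rho_{h_*i}=\lambda_p+o(1)$. If shifts $Y_i=T^{a_i}X_i$ satisfy $\|\sum_iw_iY_i\|\ge\lambda_p-o(1)$, then for some $a$,*

$$\Big\|\sum_iw_iY_i-\lambda_pT^aX_{h_*}\Big\|=o(1).$$

**Proof** For $h$ in a layer adjacent to $\mathcal L_p$, put $\lambda(h)=\sum_iw_i\rho_{hi}$. The properties of the sign patterns give

$$
\begin{aligned}
\lambda(h_*)&=1-x(1-\eta t_p)+o(1),\\
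\lambda(h)&\le1-x+o(1)&&(h\in\mathcal L_{p+1},\ h\ne h_*),\\
\lambda(h)&=1-x_{p-1}+o(1)&&(h\in\mathcal L_{p-1}).
\end{aligned}\tag{E.2}
$$

This proves the first claim. By (D.2), $h_*$ beats every other $h$ by a margin independent of $n$.

Put $K_{il}=\langle Y_i,Y_l\rangle$ and $\Psi=\sum_{i,l}w_iw_lK_{il}$. We measure sets of indices by $w$ and sets of ordered pairs by $w\otimes w$. The diagonal has mass $o(1)$.

*Step 1: lifting to chains.* Call $i,l$ linked if $K_{il}>0$. By (D.4), each link carries a chain in $Q$. Around a simple cycle of links, these chains sum to an element of $nQ$ killed by $s$, so they sum to zero.

Working in each component separately, we can therefore choose chains $c_i$ such that $\partial(c_l-c_i)=\mathbf 1_l-\mathbf 1_i$ for all $i,l$. For linked pairs they satisfy

$$K_{il}=K(c_l-c_i),\qquad s(c_l-c_i)=a_l-a_i. \tag{E.3}$$

In particular, $K_{il}\le K(c_l-c_i)$ always. Call a pair $i\ne l$ short or long according to $c_l-c_i$.

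*Step 2: a dominant common neighbor.* Let $q$ be the mass of the long pairs. Then

$$1-2x-o(1)\le\Psi\le(1-u)^2-qu(1-u)^2+o(1).$$

Since $x\le\theta$, this gives $qu(1-u)^2\le3\theta x+o(1)$. Thus $q\le0.01$ for large $n$.

Choose $i_0$ whose long partners have mass at most $0.01$. Its short partners have mass at least $0.98$. Divide them according to the middle vertex $h$, into classes of mass $\alpha_h$. Two partners in different classes form a long pair, because the difference of their chains has four near edges. Hence

$$\max_h\alpha_h\ge\sum_h\alpha_h^2\ge0.98^2-0.01\ge0.95.$$

Fix the maximizing $h$. It is not a midpoint, since a midpoint has only two neighbors. So $h$ is adjacent to all of $\mathcal L_p$.

Replace every $c_l$ by $c_l-c_{i_0}+[h\to i_0]$. Now $\partial c_l=\mathbf 1_l-\mathbf 1_h$. The set

$$I=\{l:\text{the near part of }c_l\text{ is }[h\to l]\}$$

has mass at least $0.95$.

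*Step 3: comparison with the alignment through $h$.* We compare $K_{lm}$ with $\rho_{hl}\rho_{hm}$ in three cases.

(a) Let $l,m\in I$ be distinct. Then $K_{lm}\le\rho_{hl}\rho_{hm}$. Call the pair *perfect* if it is linked and $c_m-c_l=[h\to m]-[h\to l]$. An imperfect pair is unlinked or has an additional edge in its chain, so $K_{lm}\le\rho_{hl}\rho_{hm}-x_*/2$. Let $q'$ be the mass of the imperfect pairs in $I$.

(b) Let $l\notin I$ and $m\in I$. The support of $c_l$ contains a path from $h$ to $l$, whose first and last edges are near. Since $l\notin I$, the chain $c_l$ has at least two near edges. Therefore $c_l-c_m$ is long, unless $c_l$ has at most three near edges and $hm$ is one of them. For each $l$, this excludes at most three values of $m$. For all other $m$,

$$\rho_{hl}\rho_{hm}-K_{lm}\ge(1-(1+\theta)x)^2-(1-u)^3\ge0.9x.$$

(c) Let $l,m\notin I$ be distinct. Then

$$K_{lm}-\rho_{hl}\rho_{hm}\le(1-u)^2-(1-(1+\theta)x)^2\le4\theta x.$$

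Summing, and using $2(0.95)(0.9)-4\theta\ge1$, we obtain

$$\Psi\le\lambda(h)^2-x\,w(I^c)-\tfrac12x_*q'+o(1). \tag{E.4}$$

*Step 4: conclusion.* Since $\Psi\ge\lambda_p^2-o(1)$, (E.2) and (E.4) force

$$h=h_*,\qquad w(I^c)=o(1),\qquad q'=o(1),\qquad\Psi=\lambda_p^2+o(1).$$

Some index thus has perfect partners of total mass $1-o(1)$. By (E.3), the shift $a=a_l-s([h\to l])$ is the same for all these partners $l$. By (D.4), they satisfy $\langle T^aX_h,Y_l\rangle=\rho_{hl}$. It follows that $\langle T^aX_h,\sum_lw_lY_l\rangle\ge\lambda_p-o(1)$. Expanding the square completes the proof. ■

### E.3 Following the Layers

**Lemma E.3** *In the shift model started from $y_i^{(0)}=N_0X_{(0,i)}$, the first $P+1$ updates are unique up to shifts when $n$ is large. For $p\le P$, the vector $y_j^{(p+1)}$ is within $o(1)$ of a shift of $N_{p+1}X_{\sigma(p,j)}$.*

**Proof** Argue by induction on $p$. Choose representatives with $\|y_i^{(p)}-N_pX_i\|=o(1)$. By Lemma E.1 and the identity

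$$e^{\beta(r_p^2-\tilde r_p^2)}=\frac{1+t_p}{1-t_p},$$

the weights $w_i=W_{ij}$ satisfy (E.1).

Let $h=\sigma(p,j)$. The shifts $a_i=s([h\to i])$ give an average whose inner product with $X_h$ is $N_p\lambda_p+o(1)$. So every optimal choice of shifts satisfies the hypothesis of Lemma E.2. Every mean is therefore within $o(1)$ of a shift of $N_{p+1}X_h$.

For uniqueness, consider a chain $c\ne[h\to i]$ with $\partial c=\mathbf 1_i-\mathbf 1_h$. If its support contains $hi$, then it contains another edge too, and $K(c)\le\rho_{hi}(1-x_*)$. Otherwise it has at least two near edges, and $K(c)\le(1-u)^2\le\rho_{hi}-x/2$.

Thus $a=s([h\to i])$ maximizes $\langle X_h,T^aX_i\rangle$ by a margin independent of $n$. Shift any mean so that it is within $o(1)$ of $N_{p+1}X_h$. Its nearest shift of each $y_i^{(p)}$ must then be $T^{s([h\to i])}y_i^{(p)}$. By (A.1), the mean equals $\sum_iw_iT^{s([h\to i])}y_i^{(p)}$. ■

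## F From Shifts to Rigid Motions

Fix $n$, and then take $k\ge3$ so large that

$$\frac4{3k}+2\Lambda\sqrt{\frac2{3k}}<\frac13. \tag{F.1}$$

The set

$$\mathcal Y=\{y\in\mathbb R^{B\times\mathbb Z_k}:\ y\ge0,\ \|y\|_2^2\le1/3,\ \|y\|_1\le\Lambda\}$$

is convex and shift invariant. So it contains the whole trajectory of Section E.

Identify the plane with $\mathbb C$. The *carrier sites* are the $k$th roots of unity. Choose distinct radii $\ell_b\in(1,2]$ for $b\in B$, and let the *signal sites* be $z_{b,a}=\ell_be^{2\pi ia/k}$. Write $C_k$ for the group of rotations about the origin by multiples of $2\pi/k$.

Fix once and for all a nonnegative smooth radial function of unit $L^2$ norm, supported in the unit disc. Let $\psi_z$ be its $L^2$-normalized dilation by a small factor $\delta\le1$, centered at $z$. Then $g\psi_z=\psi_{gz}$ for every $g\in G$. Define

$$\iota(y)=\sqrt{\frac2{3k}}\sum_{z^k=1}\psi_z+\sum_{b,a}y(b,a)\,\psi_{z_{b,a}}.$$

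For small $\delta$ the bumps have disjoint supports. The map $\iota$ is affine, it intertwines shifts with $C_k$, and $\langle\iota(y),\iota(y')\rangle=2/3+\langle y,y'\rangle$.

**Lemma F.1 (Exact Transfer)** *For sufficiently small $\delta$, the map $\iota$ preserves quotient distances on $\mathcal Y$. For any $y_1,\dots,y_n\in\mathcal Y$ and positive weights, the invariant means of the images $v_i=\iota(y_i)$ are exactly the rigid motions of the images $\iota(\mu)$, where $\mu$ is a mean of the $y_i$ in the shift model.*

**Proof** Take $\delta$ so small that any rigid motion of one bump meets at most one bump. Call $g$ *close* if it moves at least three carrier bumps so that they meet carrier bumps.

If $g$ is not close, split $\langle v_i,gv_l\rangle$ into three parts. The carrier–carrier terms total at most $4/(3k)$. The mixed terms total at most $2\Lambda\sqrt{2/(3k)}$. The signal–signal terms total at most $1/3$, by Cauchy–Schwarz. By (F.1),

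$$\langle v_i,gv_l\rangle<2/3\le\langle v_i,\bar gv_l\rangle\qquad\text{for all }\bar g\in C_k. \tag{F.2}$$

As $\delta\to0$, close motions stay in a compact set. Any limit of them maps three distinct roots of unity to roots of unity. It therefore preserves the unit circle and belongs to $C_k$. So, for small $\delta$, every product of at most $2n$ close motions is as near to $C_k$ as we wish.

If $g$ is sufficiently near $\bar g\in C_k$, a bump $\psi_{gz}$ can meet only $\psi_{\bar gz}$. All coefficients are nonnegative, and hence

$$\langle v_i,gv_l\rangle\le\langle v_i,\bar gv_l\rangle. \tag{F.3}$$

Equality forces $gz=\bar gz$ at every carrier site, and thus $g=\bar g$. Together, (F.2) and (F.3) prove the claim about distances.

Given $g_1,\dots,g_n$, join $i$ and $l$ when $g_i^{-1}g_l$ is close. This relation is symmetric. In each component choose a root $o$, and let $\bar g_i\in C_k$ be the rotation near $g_o^{-1}g_i$. Applying (F.3) within components and (F.2) between them gives

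$$\Big\|\sum_iw_ig_iv_i\Big\|\le\Big\|\sum_iw_i\bar g_iv_i\Big\|.$$

Equality holds only if $g_i=g\bar g_i$ for a single $g\in G$. So the averages of maximal norm are exactly those described in the lemma, and they are means by (A.1).

Conversely, by (A.1) every mean is a limit of averages of nearly maximal norm. It is therefore nonnegative and nonzero. Its correlation with $gv_i$ is continuous in $g$, positive somewhere, and tends to zero as $g\to\infty$. Nearest points thus exist, and the mean is an average of maximal norm. ■

**Lemma F.2 (Reach of the Initial Orbits)** *Each $v=\iota(N_0X_{(0,i)})$ has trivial stabilizer. If $c_0$ is small enough and $r_0=\min_pr_p$, its orbit has reach at least $0.7\,r_0$.*

**Proof** By (F.2) and (F.3), a motion fixing $v$ lies in $C_k$. By (D.3) and (D.4), no nontrivial shift fixes $X_{(0,i)}$. This proves the first claim.

Put $r=0.7\,r_0$, and let $\mathcal T_v$ be the tangent space of the orbit at $v$. We verify Federer's criterion [11]:

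$$\operatorname{dist}(gv-v,\mathcal T_v)\le\frac{\|gv-v\|^2}{2r}\qquad(g\in G). \tag{F.4}$$

This is immediate if $\|gv-v\|\ge2r$, so assume otherwise.

Since $r_p\ge r_0$ and $N_p\le N_0$, we have $x_p\ge x_0$, and so $x_*=(1-5\eta)x_0$. The graph is bipartite, so a nonzero chain with zero boundary has at least four edges. For $\bar g\in C_k\setminus\{1\}$, it follows that

$$\|\bar gv-v\|^2\ge2N_0^2\big(1-(1-x_*)^4\big)\ge1.99\,r_0^2>4r^2.$$

By (F.2) and (F.3), $g$ must therefore be close, and near the identity.

Write $gz=e^{i\omega}z+\tau$ with $\omega$ small, and put $D=|e^{i\omega}-1|+|\tau|$. The carrier sites move by at most $D$, and their mean squared displacement is at least $D^2/2$. So at least a third of them move by $D/2$ or more. Since $\|\psi_{z'}-\psi_z\|$ is at least a constant times $\min\{1,|z'-z|/\delta\}$, we get

$$\min\{1,D/\delta\}\le C\|gv-v\|.$$

Here and below, $C$ depends only on the fixed radial function. For small $c_0$ the right side is less than one, so $D/\delta\le C\|gv-v\|$.

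At every site, Taylor's theorem gives

$$\big\|\psi_{gz}-\psi_z+(i\omega z+\tau)\cdot\nabla\psi_z\big\|\le CD^2/\delta^2,$$

where $i\omega z+\tau$ is read as a planar vector. Summed with the coefficients of $v$, the gradient terms form a vector of $\mathcal T_v$. The remainders have disjoint supports, and the squared coefficients sum to one. Thus $\operatorname{dist}(gv-v,\mathcal T_v)\le C\|gv-v\|^2$. Since $r\le\sqrt{c_0}$, this gives (F.4) for small $c_0$.

Finally, let $\mu$ be at distance less than $r<1$ from the orbit. Its correlation with the orbit is positive somewhere and vanishes at infinity, so a nearest point exists. By homogeneity, take this point to be $v$. Then $\mu-v\perp\mathcal T_v$. If $v'$ is also a nearest point, (F.4) gives

$$\|v'-v\|^2=2\langle\mu-v,v'-v\rangle\le\frac{\|\mu-v\|}{r}\,\|v'-v\|^2,$$

so $v'=v$. ■

## References

[1] *Invariant Attention: Provable Clustering Under Transformations.* Manuscript, Appendices A–F.

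[2] Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE Trans. Pattern Anal. Mach. Intell.* 17, 1995.

[3] M. Á. Carreira-Perpiñán. Fast nonparametric clustering with Gaussian blurring mean-shift. *ICML*, 2006.

[4] B. Geshkovski, H. Koubbi, Y. Polyanskiy and P. Rigollet. Dynamic metastability in the self-attention model. arXiv:2410.06833.

[5] D. T. Nguyen and C. A. Uribe. On the finite-time analysis of intrinsic decentralized Riemannian optimization. arXiv:2612.47449.

[6] L. Devilliers, S. Allassonnière, A. Trouvé and X. Pennec. Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent. arXiv:1608.03703.

[7] D. G. Mixon, T. Needham and N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191.

[8] J. L. Gross. Voltage graphs. *Discrete Math.* 9, 1974.

[9] U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* 50, 1979.

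[10] A. Greenbaum, V. Pták and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.* 17, 1996.

[11] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
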